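# Curvature Changes the Optimal Rate of First-Order Stochastic Bilevel Optimization in Dimensions Four and Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the stochastic first-order complexity of Riemannian bilevel optimization when the upper variable lies in Euclidean or hyperbolic space of dimension $2\le d\le5$ and curvature $\kappa\in[-1,0]$. The objectives have Lipschitz Hessians, the lower level is strongly geodesically convex, and each query receives fresh noise of bounded variance. Reaching a hypergradient of norm at most $\epsilon$ takes
$$\tilde\Theta\big(\epsilon^{-4}+|\kappa|^{(7-d)/4}\epsilon^{-(d+5)/2}\big)$$
queries. In dimension five this is $\epsilon^{-4}$ in flat space and $\epsilon^{-5}$ at curvature $-1$. The lower bound holds for all randomized algorithms, with a scalar lower variable and additive Gaussian noise. The upper bound holds for every complete lower-level manifold.

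## 1 Introduction

We study the oracle complexity of
$$\min_{x\in\mathcal M}F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\operatorname*{argmin}_{y\in\mathcal N}g(x,y),\tag{P}$$
where $\mathcal M$ and $\mathcal N$ are complete Riemannian manifolds and only noisy gradients of $f$ and $g$ are available.

Dutta, Cheng and Sra (2024) proposed the method RF²SA for (P), with the guarantee $\mathbb E\|\operatorname{grad}F\|^2=\tilde O(K^{-2/7})$ after $K$ iterations. They argue that curvature has a negligible effect on their bound, and they ask for the limits of first-order methods relative to second-order ones.

Over Euclidean spaces of unrestricted dimension, the best rate is now known to be $K^{-1/3}$. That answer does not involve geometry. We instead fix $\mathcal M$ and ask how far the rate can be improved on it. The optimal exponent turns out to depend on the curvature.

### 1.1 Related Work

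#### Riemannian optimization

Hamilton and Moitra (2021) used the volume growth of the hyperbolic plane to prove lower bounds with noisy gradients. Criscitiello and Boumal (2022, 2023) and Criscitiello (2026) proved lower bounds with exact oracles. These results concern single-level geodesically convex problems. We borrow the principle that negative curvature creates many places to hide a minimizer.

In flat space of fixed dimension, hidden-valley lower bounds go back to Vavasis (1993). Gradient flow trapping is due to Bubeck and Mikulincer (2020), and our algorithm adapts the parallel trap of Hollender and Zampetakis (2023). Zhou, Sugiyama and Suzuki (2026) trap with exact gradients and combine trapping with descent.

#### Bilevel optimization

Kwon et al. (2023) gave the Euclidean predecessor of RF²SA. Kwon, Kwon and Lyu (2024) improved its complexity to $O(\epsilon^{-6})$. They proved a matching lower bound for oracles that are reliable only near $y^*(x)$, using $f=y$ and $g=(y-F(x))^2$. We take from them the idea of storing the hard function in $y^*$.

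Gu, Wu and Yang (2026), Zhang et al. (2026) and Pan and Yang (2026) proved $\Omega(\epsilon^{-6})$ for standard unbiased oracles. Those bounds are Euclidean and do not restrict the dimension. Our upper bound shows that they cannot hold when $d\le5$.

#### Riemannian bilevel optimization

Li and Ma (2024) and Han et al. (2024) analyze methods that use second derivatives, and Dutta et al. (2024) use only gradients. We know of no earlier lower bound for (P) that depends on curvature.

### 1.2 Main Contributions

Write $\mathbb H^d$ for hyperbolic space of curvature $-1$.

**Theorem 1 (Informal).** *Under the assumptions of Section 2.2, the best worst-case value of $\mathbb E\|\operatorname{grad}F(\hat x)\|^2$ after $K$ stochastic gradient queries is:*

1. *$\tilde\Theta(K^{-1/2})$ on $\mathbb R^d$ for $2\le d\le5$, and on $\mathbb H^2$ and $\mathbb H^3$;*
2. *$\tilde\Theta(K^{-4/9})$ on $\mathbb H^4$; and*
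3. *$\tilde\Theta(K^{-2/5})$ on $\mathbb H^5$, and $\tilde\Omega(K^{-2/5})$ on $\mathbb H^d$ for each $d>5$.*

Theorem 2 is the formal statement. Its main features are as follows.

- **Sharp dependence on curvature.** For $d=5$ and $\kappa\in[-1,0]$, curvature multiplies the complexity by $1+\sqrt{|\kappa|}/\epsilon$, up to logarithms. The dimension and curvature of $\mathcal N$ do not enter the upper bound.
- **Lower-level gradients can be as weak as function values.** We realize a prescribed hyperobjective so that $\operatorname{grad}g$, at any point, is sensitive only to local averages of $F$ (Lemma 1).
- **A geometric gap to second-order methods.** First-order methods reach the dimension-free second-order complexity $\tilde O(\epsilon^{-4})$ on $\mathbb R^4$ and $\mathbb R^5$. They cannot reach it on $\mathbb H^4$ or $\mathbb H^5$.

## 2 Mathematical Background

### 2.1 Horospherical Coordinates

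Put $n=d-1$ and $\omega=\sqrt{|\kappa|}\in[0,1]$. The simply connected space of curvature $\kappa$ is
$$\mathcal M_\kappa=\{(t,w)\in\mathbb R\times\mathbb R^n\},\qquad\text{with metric }dt^2+e^{2\omega t}|dw|^2 .$$
We use $|\cdot|$ and $\nabla$ for coordinate norms and gradients, and $\|\cdot\|$, $\operatorname{grad}$ and $\operatorname{Hess}$ for Riemannian ones.

For $x=(t,w)$, the map
$$\tau_x(v_0,v')=(t+v_0,\ w+e^{-\omega t}v')$$
is an isometry that sends $0$ to $x$. It satisfies $\tau_z\circ\tau_x=\tau_{\tau_z(x)}$ and $\operatorname{dist}(x,\tau_x(v))\le|v_0|+|v'|$. For $\omega>0$, the map $\iota(t,w)=(\omega t,\omega w)$ sends $\mathcal M_\kappa$ onto $\mathbb H^d$ and multiplies distances by $\omega$.

On $\mathbb H^d$, the orthonormal frame $\partial_t,\ e^{-t}\partial_{w_i}$ has constant connection coefficients. Hence
$$\|\operatorname{Hess}\phi\|\le C\max_{1\le i+j\le2}e^{-jt}|\partial_t^i\nabla_w^j\phi|.\tag{2.1}$$

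### 2.2 Main Definitions and Assumptions

Fix $L\ge2$. We use the assumptions of Dutta et al., read jointly in $(x,y)$, with $L$ bounding all their constants. Lipschitz continuity of a tensor is measured by parallel transport along curves.

**Assumption 1 (Objectives).** The Hessians of $f$ and $g$ on $\mathcal M_\kappa\times\mathcal N$ are bounded by $L$ and are $L$-Lipschitz. Also $\|\operatorname{grad}f\|\le L$ and $\|\operatorname{grad}_xg\|\le L$.

**Assumption 2 (Lower level).** Each $g(x,\cdot)$ is geodesically $(1/L)$-strongly convex.

**Assumption 3 (Gradient access).** A query at any $(x,y)$ returns unbiased estimates of $\operatorname{grad}f$ and $\operatorname{grad}g$, each of variance at most $L^2$. Every query uses fresh independent randomness.

**Assumption 4 (Initialization).** The points $x_0=0$ and $y_0$ satisfy $F(x_0)-\inf F\le L$ and $\operatorname{dist}(y_0,y^*(x_0))\le L$.

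**Definition 1.** A point is *$\epsilon$-stationary* if $\|\operatorname{grad}F\|\le\epsilon$ there. Let $\mathsf K(\epsilon,d,\kappa)$ be the least $K$ such that, for every complete $\mathcal N$, some adaptive randomized algorithm makes at most $K$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–4. The algorithm knows the manifolds, $L$ and $y_0$.

Dutta et al. bound the squared norm, so their $\epsilon$ is our $\epsilon^2$.

**Notation.** Constants $c,C>0$ depend only on $d$ and $L$, and unnumbered ones may change from line to line. Tildes hide logarithmic factors. We put $\lambda=\log(1/\epsilon)$ and $p=\min\{d-1,4\}/2$.

### 2.3 Regularity of the Hypergradient

By the implicit function theorem, $y^*$ is $C^1$ and $L^2$-Lipschitz, and
$$\operatorname{grad}F=\operatorname{grad}_xf-\operatorname{Hess}_{xy}g\,(\operatorname{Hess}_{yy}g)^{-1}\operatorname{grad}_yf\quad\text{at }(x,y^*(x)).\tag{2.2}$$
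If $x$ moves at unit speed, then $(x,y^*(x))$ moves at speed at most $1+L^2$. In parallel frames along this curve, every factor in (2.2) is bounded and Lipschitz. Thus $\operatorname{grad}F$ is bounded by $C$ and is $C$-Lipschitz, whatever $\mathcal N$ is.

## 3 Instance and Algorithm Design

### 3.1 Hard Instances

The choice $g=\frac12(y-F(x))^2$ exposes $\operatorname{grad}F$ to any query far from $y^*(x)$. We replace $y-F(x)$ by a regularized distance to the graph, in the sense of Lieberman (1985). A query at height $s$ above the graph then sees $F$ blurred at scale $|s|$.

**Lemma 1.** *There is $c_0\in(0,1/2]$, depending only on $d$, with the following property. Let $G$ be smooth on $\mathcal M_\kappa$, with gradient and Hessian bounded by $c_0$. Let $\mathcal F(G)$ be the set of smooth $F$ with $|F-G|,\ \|\operatorname{grad}F\|,\ \|\operatorname{Hess}F\|\le c_0$. Then there are a function $f$, depending only on $G$, and functions $g_F$, $F\in\mathcal F(G)$, on $\mathcal M_\kappa\times\mathbb R$ such that:*

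1. *The pair $(f,g_F)$ satisfies Assumptions 1–2 with $L=2$, its hyperobjective is $F$, and $|y^*|\le1$.*
2. *For each $F'\in\mathcal F(G)$ and each $(x,y)$, there is a probability measure $\pi$, supported within distance $5$ of $x$, such that for all $F\in\mathcal F(G)$,*
$$\|\operatorname{grad}g_F(x,y)-\operatorname{grad}g_{F'}(x,y)\|^2\le C\int(F-F')^2\,d\pi .$$

It remains to build functions that are hard to tell apart by their values. We work on $\mathbb H^d$ with a small parameter $\eta>0$. Fix three smooth functions:

- a convex $q_1$ with $q_1(u)=0$ for $u\le-1$ and $q_1(u)=2u$ for $u\ge1$;
- a function $S$ with $0\le S'\le1$, $S(z)=z$ for $z\le1/2$, and $S(z)=1$ for $z\ge3/2$;
- a nonincreasing $b$ with $b=1$ on $[0,1]$, $b=0$ on $[2,\infty)$, and $b'\le-1$ wherever $1/4\le b\le3/4$.

**The funnel.** Put $q(u)=\eta q_1(u/\eta)$ and
$$h(w)=\log\Big(1+\tfrac1{100}\sqrt{\eta^2+|w|^2}\Big),\qquad u=t+h(w),\qquad\Phi=-t+q(u).$$
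Since $q(u)\ge\max\{0,2u\}$, we have $\Phi\ge0$. Also $\Phi(0)\le2\eta$.

**One valley.** Put
$$\zeta(t)=S\big(\tfrac12q(t-2\eta)\big),\qquad\bar\zeta=\eta+\zeta,\qquad\rho=\sqrt{\eta\bar\zeta},$$
$$\rho_1=\sqrt{\eta(1+\eta)},\qquad\ell=8+\log(1/\rho_1).$$
Thus $(\zeta,\rho)=(0,\eta)$ for $t\le\eta$, and $(\zeta,\rho)=(1,\rho_1)$ for $t\ge2$.

Let $\mathcal A$ be the set of points of $2\rho_1\mathbb Z^n$ in the unit ball. For $a\in\mathcal A$, define
$$\sigma_a=\tau_{(\ell,a)},\qquad\beta_a=b\Big(\frac{|w-\zeta(t)a|}{\rho(t)}\Big),\qquad V_a=\beta_a\,\big(\Phi\circ\sigma_a^{-1}-\ell-\Phi\big).$$
Adding $V_a$ to $\Phi$ drains the funnel through a narrow valley into a lower copy of itself.

**A tree of valleys.** For words $\nu$ over $\mathcal A$, start from $\sigma_\emptyset=\mathrm{id}$ and $\Psi_\emptyset=\Phi$, and set
$$\sigma_{\nu a}=\sigma_\nu\circ\sigma_a,\qquad\Psi_{\nu a}=\Psi_\nu+V_a\circ\sigma_\nu^{-1}.$$
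Finally let $\Omega=\{t>-7,\ |w|<e^8\}$ and $\Omega_\nu=\sigma_\nu(\Omega)$.

**Lemma 2.** *For each $d\ge2$ there are $c_1,\eta_0>0$ and $C_1\ge1$ such that, for all $\eta\le\eta_0$ and all words $\nu$:*

1. *The sets $\Omega_{\nu a}$, $a\in\mathcal A$, are disjoint subsets of $\Omega_\nu$. If $\theta$ extends $\nu$, then $\Psi_\theta=\Psi_\nu$ within distance $5$ of every point outside $\Omega_\nu$.*
2. *$\|\operatorname{grad}\Psi_\nu\|\le C_1\eta^{-1/2}$, $\|\operatorname{Hess}\Psi_\nu\|\le C_1/\eta$, and $|\Psi_\nu-\Phi|\le C_1\ell\cdot\operatorname{length}(\nu)$.*
3. *$\|\operatorname{grad}\Psi_\nu\|\ge c_1$ outside $\Omega_\nu$.*
4. *If $\theta$ extends $\nu$ by any fixed number of independent uniform letters, then at every point $\mathbb E(\Psi_\theta-\Psi_\nu)^2\le C_1\ell^2\eta^p$.*

To see where the exponent comes from, multiply by $\epsilon$ and take $\eta\approx\epsilon$. At distance $t\le1$ from its start, a valley has depth about $\epsilon t$ and width about $\sqrt{\epsilon t}$. A blind query there has mean squared signal about $(\epsilon t)^2(\epsilon/t)^{(d-1)/2}$, which equals $\epsilon^4$ for every $t$ when $d=5$.

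Negative curvature then widens the valley to constant size without increasing its share of the cross-section. The same search can therefore be posed again, about $1/(\epsilon\ell)$ times in all.

### 3.2 Algorithm

Let $2\le d\le5$ and $R=\min\{1/\omega,1/\epsilon\}$. Around a center $\bar x$ we use the coordinates $z\mapsto\tau_{\bar x}(z)$ on $[-R,R]^d$. There, coordinate and Riemannian norms agree within a factor $e$, and the Christoffel symbols are bounded. By Section 2.3, $\nabla F$ is $H$-Lipschitz on this cube for a constant $H$. Put $c_2=1/(10H\sqrt d)$.

**Lemma 3 (Scanning a section).** *Suppose $\operatorname{dist}(\bar x,x_0)\le C/\epsilon$ and $\epsilon$ is small. Let $Q\subset[-R,R]^d$ be an axis-parallel box with longest side $r\ge c_2\epsilon$. Let $x\in Q$, let $E$ be a face of $Q$ or a section parallel to a face, and put $\delta=\epsilon r/\lambda^2$. With*
$$\tilde O\big(\epsilon^{-4}(r/\epsilon)^{p-2}+\epsilon^{-2}\big)$$
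*queries, one can compute a finite set $E'\subset E$ and numbers $\bar D(z)$, $z\in E'$, such that:*

1. *With probability at least $1-\epsilon^4$, all $z\in E'$ satisfy $0\le\bar D(z)-(F(z)-F(x))\le\delta$.*
2. *Every $\phi$ with $H'$-Lipschitz gradient on $E$ satisfies $\min_E\phi\ge\min_{E'}\phi-dH'\delta$.*

**Algorithm 1 (Descend, then trap).** Set $\alpha=\epsilon/20$ and $\bar x=x_0$.

1. Set $Q=[-R,R]^d$ and $x=0$, and scan the faces of $Q$. If some $\bar D(z)\le-\alpha R/2$, move $\bar x$ to $\tau_{\bar x}(z)$ and repeat this step. Stop and return $x_0$ if the number of moves exceeds $2L/(\alpha R)$.
2. While the longest side $r$ of $Q$ exceeds $c_2\epsilon$:
   - Scan the two sections that cut this side into thirds.
   - Let $x^+$ minimize $\bar D(z)+\alpha|z-x|$ over the scanned points and $x$, where $\bar D(x):=0$.
   - Discard the outer third of $Q$ that is farther from $x^+$.
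   - Set $x\leftarrow x^+$ and $\alpha\leftarrow\alpha+C_2\epsilon/\lambda^2$, with $C_2$ as in Appendix B.3.
3. Return $\tau_{\bar x}(x)$.

## 4 Non-Asymptotic Complexity Analysis

**Theorem 2.** *Fix $d\ge2$ and $L\ge2$, and let $p=\min\{d-1,4\}/2$. There are $c,\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and $\kappa\in[-1,0]$.*

*(a) We have*
$$\mathsf K(\epsilon,d,\kappa)\ge c\left(\epsilon^{-4}+\frac{|\kappa|^{(3-p)/2}\,\epsilon^{-3-p}}{\log^3(1/\epsilon)}\right).$$
*This holds even if $\mathcal N=\mathbb R$, the algorithm knows $f$, and the only noise is additive Gaussian noise of variance $1$ in $\operatorname{grad}g$.*

*(b) If $d\le5$, then for every complete $\mathcal N$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $1-\epsilon^2$. It makes*
$$\tilde O\big(\epsilon^{-4}+|\kappa|^{(3-p)/2}\epsilon^{-3-p}\big)$$
*queries, with constants independent of $\kappa$ and $\mathcal N$.*

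The proof is in Appendix B. The next statement expresses the result in the form used for RF²SA.

**Corollary 3.** *Let $2\le d\le5$ and $\kappa\in[-1,0]$. Under Assumptions 1–4, the minimax value of $\mathbb E\|\operatorname{grad}F(\hat x)\|^2$ after $K$ queries, in the worst case over $\mathcal N$, is*
$$\tilde\Theta\Big(K^{-1/2}+|\kappa|^{\frac{7-d}{d+5}}K^{-\frac4{d+5}}\Big).$$
*For each $d>5$, the lower bound stated for $d=5$ holds.*

For comparison, suppose $\mathcal N=\mathbb R$ and the oracle also returns unbiased Hessians of bounded variance. Then (2.2) can be evaluated to accuracy $\epsilon/4$ with $\tilde O(\epsilon^{-2})$ queries, so gradient descent needs $\tilde O(\epsilon^{-4})$ in total. Theorem 2(a) excludes this complexity for first-order methods on $\mathbb H^d$ whenever $d\ge4$.

## 5 Limitations and Future Work

The bounds match only for $d\le5$ and only up to logarithms, and we do not track their dependence on $L$. They concern the regime in which $\operatorname{grad}g$ is noisy. The lower bound needs fresh noise at each query, since additive noise shared between two points would cancel. Algorithm 1 searches grids and is meant to establish the complexity rather than to be practical.

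Our results do not contradict the $K^{-2/7}$ bound of Dutta et al., which is slower than all the rates above. They show that curvature matters once the rate is pushed to its limit. We leave open the exact exponent on $\mathbb H^d$ for $d\ge6$, and on positive definite matrices, where some directions do not expand.

## 6 Conclusion

We have found the optimal stochastic first-order rate for (P), up to logarithms, on Euclidean and hyperbolic spaces of dimension two to five with curvature in $[-1,0]$. Fixed negative curvature leaves the exponent unchanged in dimensions two and three, and worsens it in dimensions four and five.

## References

- S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT, 2022.
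- C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. arXiv:2306.02959, 2023.
- S. Dutta, X. Cheng and S. Sra. Riemannian bilevel optimization. arXiv:2405.15816, 2024.
- Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.
- A. Han, B. Mishra, P. Jawanpuria and A. Takeda. A framework for bilevel optimization on Riemannian manifolds. arXiv:2402.03883, 2024.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
- J. Kwon, D. Kwon and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
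- J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- J. Li and S. Ma. Riemannian bilevel optimization. arXiv:2402.02019, 2024.
- G. Lieberman. Regularized distance and its applications. Pacific J. Math. 117, 1985.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim. 3, 1993.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
- H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

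# Appendix

| Symbol | Meaning | Size in Appendix B |
|---|---|---|
| $\eta$ | Initial valley width on $\mathbb H^d$ | $\asymp\epsilon\omega$ |
| $\ell$ | Valley length on $\mathbb H^d$ | $\asymp\lambda$ |
| $A$ | Amplitude of the hard function | $\asymp\epsilon/\omega$ |
| $J$ | Number of successive valleys | $\asymp\omega/(\epsilon\lambda)$ |
| $R$ | Half-side of the search cube | $\min\{1/\omega,1/\epsilon\}$ |

## A Detailed Proofs of Lemmas 1, 2 and 3

### A.1 Proof of Lemma 1

**Smoothing.** Fix a smooth probability density $\varphi$ supported in the open unit ball of $\mathbb R^d$. For smooth $P$ and $|s|\le3$, put
$$\mathcal SP(x,s)=\int P(\tau_x(sv))\,\varphi(v)\,dv .$$
Let $D$ denote the covariant derivative on $\mathcal M_\kappa\times\mathbb R$. Let $[P]$ be the supremum of $\|\operatorname{grad}P\|+\|\operatorname{Hess}P\|$. We claim that
$$\|D\mathcal SP\|+\|D^2\mathcal SP\|+|s|\,\|D^3\mathcal SP\|\le C[P],\tag{A.1}$$
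$$|\mathcal SP|+|s|\,\|D\mathcal SP\|\le C\int_{|v|\le1}|P(\tau_x(sv))|\,dv.\tag{A.2}$$

The operator $\mathcal S$ commutes with the isometries $\tau_z$, so it suffices to check these at $x=0$. On $|t|\le4$, the metric, its inverse and its derivatives are bounded uniformly in $\omega\le1$. We may therefore use coordinate derivatives.

Differentiating under the integral bounds the first two derivatives by $C[P]$. It writes them as sums of terms
$$I=\int\tilde Q\,\phi(x,s,v)\,dv,\qquad\tilde Q=Q(\tau_x(sv)),$$
where $Q$ is a first or second partial derivative of $P$, and $\phi$ is smooth, independent of $P$, and supported in $|v|<1$. For any $Q$, the chain rule gives
$$s\partial_t\tilde Q=(\partial_{v_0}-\omega s\,v'\!\cdot\nabla_{v'})\tilde Q,\qquad s\partial_{w_i}\tilde Q=e^{\omega t}\partial_{v_i}\tilde Q,\qquad s\partial_s\tilde Q=v\cdot\nabla_v\tilde Q .$$
Integrating by parts in $v$ shows that $|s\,\partial I|\le C\int_{|v|\le1}|\tilde Q|\,dv$ for each coordinate derivative $\partial$. This proves (A.1). Taking $Q=P$ and $\phi=\varphi$ proves (A.2).

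**Construction.** Let
$$f_0=\mathcal SG(\cdot,1),\qquad f(x,y)=f_0(x)+y,\qquad P=F-f_0 .$$
By (A.1), the first three derivatives of $f_0$ are at most $Cc_0$. Also $|f_0-G|\le2c_0$. Hence $|P|+[P]\le Cc_0$.

For small $c_0$ we have $|\mathcal SP|\le1/2$ and $|\partial_s\mathcal SP|\le1/2$. For $|y|\le2$, the equation
$$s+\mathcal SP(x,s)=y\tag{A.3}$$
then has a unique solution $s=s(x,y)\in(-3,3)$, and this solution is smooth.

Differentiate (A.3) up to three times. Third derivatives of $\mathcal SP$ occur only in $D^3s$, and they occur linearly. So (A.1) gives
$$|s-y|+\|D(s-y)\|+\|D^2s\|+|s|\,\|D^3s\|\le Cc_0 .$$
The tensor $D^3(s^2)$ is $2sD^3s$ plus products of $Ds$ and $D^2s$. It follows that $s^2-y^2$ and its first three derivatives are at most $Cc_0$.

Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Define
$$g_F(x,y)=\tfrac12y^2+\tfrac12\chi(y)\big(s(x,y)^2-y^2\big).$$
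This differs from $y^2/2$ by at most $Cc_0$ in $C^3$. So Assumptions 1–2 hold with $L=2$ once $c_0$ is small.

At $y=P(x)$ we have $s=0$, and $g_F=s^2/2$ nearby. Hence $y^*(x)=P(x)$ and $f(x,y^*(x))=F(x)$. This proves part 1.

**Sensitivity.** If $|y|\ge2$, the two gradients in part 2 coincide, and we take $\pi$ to be the point mass at $x$. Otherwise, let $P'$ and $s'=s'(x,y)$ correspond to $F'$. Let $\pi$ be the law of $\tau_x(s'v)$ for $v$ uniform in the unit ball. It does not depend on $F$, and it is supported within distance $3\sqrt2<5$ of $x$. Put
$$m=\int|F-F'|\,d\pi=\int|P-P'|\,d\pi .$$

The left side of (A.3) has slope at least $1/2$ in $s$. Therefore (A.2) gives
$$|s-s'|\le2|\mathcal S(P-P')(x,s')|\le Cm .$$
The gradient of $s^2/2$ equals $\Gamma_P(s)$, where
$$\Gamma_P(z)=\frac{z\,\big(-\operatorname{grad}_x\mathcal SP(x,z),\ 1\big)}{1+\partial_s\mathcal SP(x,z)} .$$
By (A.1), $\Gamma_P$ is $C$-Lipschitz in $z$. By (A.2),
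$$\|\Gamma_P(s')-\Gamma_{P'}(s')\|\le C|s'|\,\|D\mathcal S(P-P')(x,s')\|\le Cm .$$
So $s^2-s'^2$ and its gradient are both at most $Cm$ at $(x,y)$. Since $g_F-g_{F'}=\frac12\chi\,(s^2-s'^2)$, Jensen's inequality gives part 2. ∎

### A.2 Proof of Lemma 2

We take $\eta$ small throughout. In particular $|\mathcal A|\ge8$ and $\ell\ge9$. Fix $a\in\mathcal A$ and write
$$\beta=\beta_a,\qquad\xi=\frac{w-\zeta a}{\rho},\qquad u_a=t-\ell+h\big(e^\ell(w-a)\big),\qquad W=q(u)-q(u_a).$$
Then $\Phi\circ\sigma_a^{-1}-\ell=-t+q(u_a)$ and $V_a=-\beta W$. Call $\{|\xi|\le2\}$ the *tube*. It contains the support of $\beta$, and $|w|\le2$ and $|w-a|\le2$ on it.

**Step 1: size and support of $V_a$.** In the tube with $t\le2$, we have $u_a\le2+\log0.03<-1$. Hence
$$\Psi_a=-t+(1-\beta)q(u)\qquad\text{for }t\le2.\tag{A.4}$$
Since $S(z)\ge z/4$ on $[0,2]$, we have $t\le4\bar\zeta$ there. Also $|w|\le\zeta+2\rho\le3\bar\zeta$. Thus $0\le W\le C\bar\zeta$. If moreover $t\le-1$, then $u<-\eta$ and $W=0$.

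In the tube with $t\ge2$, both $h(w)$ and $h(e^\ell(w-a))$ are at most $C$, because $e^\ell\rho_1=e^8$. As $q$ is $2$-Lipschitz, $|W|\le C\min\{t,\ell\}$. Altogether,
$$|V_a|\le C\ell\bar\zeta,\qquad\operatorname{supp}V_a\subset\Omega_0:=\{t\ge-1,\ |w|\le2\}.\tag{A.5}$$

**Step 2: derivatives.** Direct differentiation gives $e^h|\nabla h|\le1/100$ and $e^{2h}|\nabla^2h|\le C/\eta$. On the support of $q(u)$ we have $e^{-t}\le e^{h+\eta}$. So (2.1) gives
$$\|\operatorname{grad}\Phi\|\le C,\qquad\|\operatorname{Hess}\Phi\|\le C/\eta .$$
The same bounds hold for $W$, because $\sigma_a$ is an isometry.

Next, $0\le\zeta'\le1$ and $0\le\rho'\le1/2$. The function $q''(t-2\eta)$ vanishes unless $\eta\le t\le3\eta$, where $\rho\le2\eta$. Hence $|\zeta''|+|\rho''|\le C/\rho$.

For $-1\le t\le2$, the first two derivatives of $\beta$ are therefore at most $C/\rho$ and $C/\rho^2$. There $W\le C\rho^2/\eta$ in the tube, and $\eta\le\rho\le\rho_1$. For $t\ge2$, the first two derivatives of $\beta$ are at most $Ce^{-t}/\rho_1$ and $Ce^{-t}/\rho_1^2$, and $|W|\le Ct$ in the tube. In both ranges the product rule gives
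$$\|\operatorname{grad}\Psi_a\|\le C\eta^{-1/2},\qquad\|\operatorname{Hess}\Psi_a\|\le C/\eta.\tag{A.6}$$

**Step 3: no stationary points outside $\Omega_a=\{t>\ell-7,\ |w-a|<\rho_1\}$.** We show that $\|\operatorname{grad}\Psi_a\|\ge c$ there. We will use that the radial derivative of $h$ is at least $e^{-h}/150$ when $|w|\ge\eta$.

*Case $t\le\eta$.* Here $\beta=b(|w|/\eta)$ and $\partial_t\Psi_a=-1+(1-\beta)q'(u)$. We are done unless
$$\tfrac12\le(1-\beta)q'(u)\le\tfrac32 .$$
In that event $\beta<1$, so $|w|>\eta$. Moreover, either $q'(u)<2$, so $u<\eta$, or $\beta>0$, so $|w|\le2\eta$. Either way $u\le1$.

Since $\beta$ is radially nonincreasing, (A.4) shows that the radial derivative of $\Psi_a$ is at least $e^{-h}/300$. Thus $\|\operatorname{grad}\Psi_a\|\ge e^{-u}/300\ge c$.

*Case $\eta\le t\le2$.* Here $\Psi_a=-t+2(1-\beta)(t+h)$. Outside the tube, $\partial_t\Psi_a=1$. Inside it, consider the vector field
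$$X=\partial_t+(\zeta'a+\rho'\xi)\cdot\nabla_w .$$
It satisfies $X\beta=0$, $\|X\|\le C$ and $|Xh|\le1/50$. Therefore
$$X\Psi_a=1-2\beta+2(1-\beta)Xh .$$
We are done unless $|X\Psi_a|\le1/4$, which forces $1/4\le\beta\le3/4$. Then $|\nabla_w\beta|\ge1/\rho$. Since $\rho\le\bar\zeta\le t$,
$$|\nabla_w\Psi_a|\ge2t/\rho-1/50\ge1 ,$$
so $\|\operatorname{grad}\Psi_a\|\ge e^{-2}$.

*Case $t\ge2$.* Here $\partial_t\Psi_a=1-2\beta+\beta q'(u_a)$. We are done unless this is at most $1/4$ in absolute value. In that event $\beta>0$ and $q'(u_a)<2$. It follows that $u_a<\eta$, $t<\ell+\eta$ and $W\ge4-2\eta\ge1$.

Let $\partial_r$ be the coordinate derivative in the direction of $w-a$. Then
$$\partial_r\Psi_a\ge W|\partial_r\beta|+\beta q'(u_a)\,\partial_ru_a-1/50,$$
and the first two terms are nonnegative. There are two possibilities.

- If $\beta q'(u_a)\le1/4$, then $1/4\le\beta\le3/4$, and the first term is at least $1/\rho_1$.
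- If $\beta q'(u_a)>1/4$, then $u_a>-\eta$. The inequality $e^\ell|w-a|<\eta$ would now give $t>\ell-1$ and put the point in $\Omega_a$. So $\eta\le e^\ell|w-a|\le2e^8$. This gives $\partial_ru_a\ge ce^\ell$, and the second term is at least $c/\rho_1$.

In both cases $w\ne a$, and $\partial_r\Psi_a\ge c/\rho_1$ for small $\eta$. Since $e^{-t}\ge e^{-9}\rho_1$, we get $\|\operatorname{grad}\Psi_a\|\ge c$.

**Step 4: parts 1–3.** The sets $\Omega_a$ are disjoint and lie in $\Omega_0$. A path of length $5$ starting in $\Omega_0$ stays in $\{t\ge-6\}$, so it ends with $|w|\le2+5e^6<e^8$. Hence $\Omega$ contains the $5$-neighborhood of $\Omega_0$. By (A.5), $\Psi_\theta-\Psi_\nu$ is supported in $\sigma_\nu(\Omega_0)$. This proves part 1.

Since $\beta_a=1$ on $\Omega_a$, induction shows that $\Psi_\nu-\Phi\circ\sigma_\nu^{-1}$ is constant on $\Omega_\nu$. So on the open set $\Omega_\nu$, the function $\Psi_{\nu a}$ equals $\Psi_a\circ\sigma_\nu^{-1}$ plus a constant. Off the closed subset $\sigma_\nu(\Omega_0)$, it equals $\Psi_\nu$.

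Therefore (A.6) and Step 3 pass to all words, with the same constants. For the empty word, use Step 2 and the fact that $\Phi=\Psi_a$ off $\Omega_0$. Summing (A.5) bounds $|\Psi_\nu-\Phi|$. This proves parts 2 and 3.

**Step 5: part 4.** Fix $(t,w)$ and let $a$ be uniform in $\mathcal A$. If $\zeta\ge\eta$, then $V_a(t,w)\ne0$ confines $a$ to a ball of radius $2\rho/\zeta\le4(\eta/\bar\zeta)^{1/2}$. The last quantity is at least $\rho_1$, so counting lattice points gives
$$\Pr[V_a(t,w)\ne0]\le C(\eta/\bar\zeta)^{n/2}\le C(\eta/\bar\zeta)^p .$$
This bound is trivial if $\zeta<\eta$. By (A.5) and $p\le2$,
$$\mathbb E V_a^2\le C\ell^2\bar\zeta^{\,2-p}\eta^p\le C\ell^2\eta^p .$$

Now write
$$\Psi_\theta-\Psi_\nu=\sum_{j\ge0}V_{a_{j+1}}\circ\sigma_{\nu a_1\cdots a_j}^{-1}.$$
At a given point, term $j$ vanishes unless the point lies in $\Omega_{\nu a_1\cdots a_j}$. By part 1, this has probability at most $|\mathcal A|^{-j}$. Conditioning on $a_1,\dots,a_j$, term $j$ has second moment at most $C|\mathcal A|^{-j}\ell^2\eta^p$. Minkowski's inequality completes the proof. ∎

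### A.3 Proof of Lemma 3

We use median-of-means estimation (Nemirovski and Yudin, 1983). The mean of a random vector of variance at most $v$, in any dimension, can be estimated within $\gamma$ with failure probability $\epsilon^{20}$ from $O((1+v\gamma^{-2})\lambda)$ independent samples. We argue on the event that all such estimates succeed. Let $\epsilon^3\le\gamma\le1$.

**Solving the lower level.** Fix $z$ in the cube. Starting from $y_0$, repeat $y\leftarrow\operatorname{Exp}_y(-v/L)$, where $\|v-\operatorname{grad}_yg(z,y)\|\le\gamma$. By smoothness, each step lowers $g$ by at least
$$\big(\|\operatorname{grad}_yg\|^2-\gamma^2\big)/(2L).$$
Strong convexity gives
$$\|\operatorname{grad}_yg\|^2\ge\frac2L(g-\min g),\qquad g-\min g\ge\frac{\operatorname{dist}(y,y^*(z))^2}{2L}.$$
The initial gap is $O(\epsilon^{-2})$, because $y^*$ is Lipschitz. So $O(\lambda)$ steps, or $\tilde O(\gamma^{-2})$ queries, give a point $\hat y(z)$ within $C\gamma$ of $y^*(z)$.

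**Estimating one difference.** Let $\Gamma:[0,1]\to\mathcal M_\kappa\times\mathcal N$ be a minimizing geodesic from $(z',\hat y(z'))$ to $(z,\hat y(z))$. Its length is at most $C(1+|z-z'|)$.

Query at $\Gamma(U)$, with $U$ uniform in $[0,1]$, and take the inner product of the estimate of $\operatorname{grad}f$ with $\dot\Gamma(U)$. The result has mean $f(\Gamma(1))-f(\Gamma(0))$ and variance at most $C(1+|z-z'|^2)$. Since $f$ is Lipschitz, we obtain $F(z)-F(z')$ within $C\gamma$ from
$$\tilde O\big((1+|z-z'|^2)\gamma^{-2}\big)$$
queries.

**Chaining.** Let $E_i$ be the grid that divides each side of $E$ into $2^i$ equal parts. Let $I$ be the least nonnegative integer with $r2^{-I}\le\sqrt\delta$, and set $E'=E_I$. Note that $\delta\le1$ and $2^I\le2\lambda\sqrt{r/\epsilon}$.

Link each point of $E_0$ to $x$, and each point of $E_i\setminus E_{i-1}$ to a nearest point of $E_{i-1}$. Estimate the difference of $F$ along each link within $\delta/(2I+2)$. Let $\bar D(z)$ be $\delta/2$ plus the sum of the estimates along the chain from $x$ to $z$. This uses $\tilde O(\epsilon^{-4})$ mean estimates, so a union bound gives part 1.

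The number of queries is
$$\tilde O\Big(\delta^{-2}\sum_{i\le I}2^{in}(1+r^24^{-i})\Big)=\tilde O\big(\delta^{-2}(2^{In}+r^2)\big).$$
Here we used that $2^{in}r^24^{-i}$ is largest at $i=0$ or $i=I$, and that $r^24^{-I}\le1$. Since $p=n/2$, this is the stated bound.

For part 2, write a point of $E$ as a convex combination of the corners of its cell, and average the Taylor expansions of $\phi$ about that point. The linear terms cancel, and the cell has squared diameter at most $n\delta$. ∎

## B Proofs of Theorem 2 and Corollary 3

In B.1 and B.2 we use the instances of Lemma 1 with $y_0=0$. The oracle returns $\operatorname{grad}f$ exactly. It adds to $\operatorname{grad}g$ a centered Gaussian vector of covariance $\mathrm{Id}/(d+1)$. Two responses whose means differ by $v$ then have Kullback–Leibler divergence $\frac{d+1}2\|v\|^2$.

### B.1 The Term $\epsilon^{-4}$

Let $G=\frac{c_0}4\sqrt{1+\operatorname{dist}(x,0)^2}$. Its gradient is at most $c_0/4$. Its Hessian is at most $c_0/2$, since $z\coth z\le1+z$.

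Fix a smooth compactly supported $\psi$ with $\psi(z)=z$ on $[-1,1]$, and put
$$F_\pm=G\pm2\epsilon\varrho\,\psi(t/\varrho),\qquad\varrho=C_3\epsilon .$$
For large $C_3$ and then small $\epsilon$, both functions lie in $\mathcal F(G)$ and satisfy Assumption 4.

At an $\epsilon$-stationary point of either function, $\|\operatorname{grad}G\|\le C\epsilon$, with $C$ independent of $C_3$. For large $C_3$, such a point therefore has $|t|\le\operatorname{dist}(x,0)\le\varrho$. There the gradients of $F_+$ and $F_-$ differ by $4\epsilon$. So the two functions have no common $\epsilon$-stationary point.

A successful algorithm must then have output laws at total variation distance at least $1/3$ on the two instances. Since $|F_+-F_-|\le C\epsilon^2$, Lemma 1(2) and the chain rule bound their divergence by $CK\epsilon^4$. Pinsker's inequality gives $K\ge c\epsilon^{-4}$.

### B.2 The Curvature Term

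Let $C_4\ge1$ be a large constant. If $\omega\le C_4\epsilon\lambda$, the second term in Theorem 2(a) is $O(\epsilon^{-2p})=O(\epsilon^{-4})$, and B.1 suffices. So assume $\omega>C_4\epsilon\lambda$.

**Scaling.** Set
$$A=\frac{2\epsilon}{c_1\omega},\qquad\eta=\frac{C_1A\omega^2}{c_0},\qquad J=\Big\lfloor\frac{c_0}{C_1A\ell}\Big\rfloor,$$
$$G=A\,\Phi\circ\iota,\qquad F_\nu=A\,\Psi_\nu\circ\iota .$$
Then $\eta\asymp\epsilon\omega$ and $\ell\asymp\lambda$. For large $C_4$ we have $J\ge16$ and $J\asymp\omega/(\epsilon\lambda)$. In particular $A\le c_0/C_1$.

For words of length at most $J$, Lemma 2(2) gives
$$\|\operatorname{Hess}F_\nu\|\le c_0,\qquad\|\operatorname{grad}F_\nu\|\le\sqrt{C_1c_0A}\le c_0,\qquad|F_\nu-G|\le c_0 .$$
So $F_\nu\in\mathcal F(G)$. Assumption 4 holds because $G\ge0$ and $G(0)\le2A\eta$.

From now on we identify $\Omega_\nu$ with $\iota^{-1}(\Omega_\nu)$. By Lemma 2(3), every $\epsilon$-stationary point of $F_\nu$ lies in $\Omega_\nu$.

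Let $\mu_\nu=\operatorname{grad}g_{F_\nu}$, and let $\theta$ be a uniform extension of $\nu$ to length $J$. Apply Lemma 1(2) with $F'=F_\nu$, so that $\pi$ does not depend on $\theta$. Since $\iota$ does not increase distances, parts 1 and 4 of Lemma 2 give, for every $(x,y)$,
$$\mu_\theta=\mu_\nu\ \text{ if }x\notin\Omega_\nu,\qquad\mathbb E_\theta\|\mu_\theta-\mu_\nu\|^2\le\mathcal E:=CA^2\ell^2\eta^p.\tag{B.1}$$
Put $K_0=\lfloor1/(16(d+1)\mathcal E)\rfloor$. Since $A\ell\le1$, we have $\mathcal E\le C\eta^p$, so $K_0\asymp1/\mathcal E$ for small $\epsilon$.

**The cost of one level.** Take a successful algorithm with at most $K$ queries and output $\hat x$. Append $K_0$ queries at $(\hat x,0)$. Run it on a uniform word $\theta\in\mathcal A^J$, and let $\theta_j$ be the prefix of length $j$. We say that a query lies in a set if its $x$-component does.

For $0\le j<J$, let $B_j$ be the event that at least $K_0$ queries lie in $\Omega_{\theta_j}$, and more than half of the first $K_0$ of these lie in $\Omega_{\theta_{j+1}}$. We claim that $\Pr(B_j)\le1/4$.

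Condition on $\theta_j=\nu$. Stop the transcript after its $K_0$-th query in $\Omega_\nu$, or at its end if there is no such query. Let $\mathbb P_\nu$ and $\mathbb P_\theta$ be the laws of the stopped transcript on the instances $\nu$ and $\theta$.

The event $B_j$ is determined by this transcript and the next letter of $\theta$. For a fixed transcript it holds for at most one letter, because the sets $\Omega_{\nu a}$ are disjoint. Hence
$$\mathbb E_\theta\,\mathbb P_\nu(B_j)\le1/|\mathcal A|\le1/8 .$$

In the chain rule for $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\theta)$, the queries are distributed according to $\mathbb P_\nu$, which does not depend on the extension. By (B.1), at most $K_0$ of them contribute. Therefore
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\theta)\le\tfrac{d+1}2K_0\mathcal E\le\tfrac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. This proves the claim.

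**Adding the levels.** If the algorithm succeeds, the appended queries lie in every $\Omega_{\theta_j}$. If in addition $B_j$ fails, then at least $K_0/2$ queries lie in $\Omega_{\theta_j}\setminus\Omega_{\theta_{j+1}}$. For each $j$, this happens with probability at least $2/3-1/4>1/4$.

These $J$ sets are disjoint, so taking expectations gives $K+K_0\ge JK_0/8$. As $J\ge16$,
$$K\ge\frac{JK_0}{16}\ge c\,\frac{\omega}{\epsilon\lambda}\cdot\frac{\omega^2}{\epsilon^2\lambda^2(\epsilon\omega)^p}=c\,\frac{\omega^{3-p}\epsilon^{-3-p}}{\lambda^3}.$$
Together with B.1, this proves Theorem 2(a). ∎

### B.3 The Upper Bound

Step 1 of Algorithm 1 makes $O(1/(\epsilon R))$ moves, each of length $O(R)$. So $\bar x$ stays within $O(1/\epsilon)$ of $x_0$, and Lemma 3 applies. Step 2 has $O(\lambda)$ rounds, so $\alpha\le\epsilon/10$ throughout when $\epsilon$ is small.

There are $O(1/\epsilon)$ scans in all. They all succeed with probability at least $1-\epsilon^2$, and we work on this event.

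**Descent.** Each move lowers $F$ by at least $\alpha R/2$. By Assumption 4, the limit on the number of moves is not exceeded. When Step 1 ends, Lemma 3 gives
$$F(z)-F(0)>-\alpha R/2-C\delta>-\alpha R\qquad\text{on }\partial Q .$$
Since $|z|\ge R$ on $\partial Q$, we obtain the invariant
$$F(z)+\alpha|z-x|>F(x)\qquad\text{for all }z\in\partial Q.\tag{B.2}$$

**Trapping.** We check that each round of Step 2 preserves (B.2). The point $x$ is a candidate for $x^+$, and $\bar D$ never underestimates. Hence $F(x^+)+\alpha|x^+-x|\le F(x)$. For $z$ on the old boundary, (B.2) and the triangle inequality give
$$F(z)+\alpha|z-x^+|>F(x)-\alpha|x^+-x|\ge F(x^+).$$

The new face $E$ is one of the two scanned sections, and its distance from $x^+$ is at least $r/6$. For $z\in E'$, the choice of $x^+$ gives
$$F(z)+\delta+\alpha|z-x|\ge F(x^+)+\alpha|x^+-x| .$$
Hence $F(z)+\alpha|z-x^+|\ge F(x^+)-\delta$ on $E'$.

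On $E$, the function $F+\alpha|\cdot-x^+|$ has a Lipschitz gradient with constant
$$H+6\alpha/r\le H':=H+1/c_2 .$$
By Lemma 3(2), it is at least $F(x^+)-(1+dH')\delta$ on all of $E$. Take $C_2=7(1+dH')$. Increasing $\alpha$ by $C_2\epsilon/\lambda^2=C_2\delta/r$ then restores (B.2) for the new box and the point $x^+$.

**Output.** By (B.2), the function $F+\alpha|\cdot-x|$ attains its minimum over the final box at an interior point $z$. At that point $|\nabla F(z)|\le\alpha$. Therefore
$$|\nabla F(x)|\le\alpha+H\sqrt d\,c_2\epsilon\le\epsilon/5 ,$$
and the Riemannian norm of the gradient is at most $e\epsilon/5<\epsilon$.

**Queries.** Since $p\le2$ and $r\ge c_2\epsilon$, every scan costs $\tilde O(\epsilon^{-4})$. So Step 2 costs $\tilde O(\epsilon^{-4})$. Step 1 costs
$$\tilde O\Big(\frac1{\epsilon R}\big(\epsilon^{-4}(R/\epsilon)^{p-2}+\epsilon^{-2}\big)\Big).$$
This is $\tilde O(\epsilon^{-4})$ if $R=1/\epsilon$, and $\tilde O(\omega^{3-p}\epsilon^{-3-p}+\epsilon^{-3})$ if $R=1/\omega$. This proves Theorem 2(b). ∎

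### B.4 Proof of Corollary 3

Put
$$\epsilon_K=\max\big\{K^{-1/4},\ (\omega^{3-p}/K)^{1/(3+p)}\big\}.$$

For the upper bound, run Algorithm 1 with $\epsilon=\epsilon_K\log^CK$. For large $C$ and $K$, it uses at most $K$ queries. Since $\operatorname{grad}F$ is bounded and the failure probability is at most $\epsilon^2$, its output satisfies $\mathbb E\|\operatorname{grad}F\|^2\le C\epsilon^2$.

For the lower bound, take $\epsilon=\epsilon_K/\log^CK$. Then $K$ is smaller than the bound in Theorem 2(a). So every algorithm fails with probability more than $1/3$ on some instance, and on that instance $\mathbb E\|\operatorname{grad}F\|^2\ge\epsilon^2/3$.

Substituting $\omega=\sqrt{|\kappa|}$ and $p=\min\{d-1,4\}/2$ into $\epsilon_K^2$ gives the stated rates. ∎
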